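\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Random Masks: Superpolynomial Query Lower Bounds for Learning Random Utility Models and Coverage Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random utility model on $n$ items specifies a choice distribution for each of exponentially many slates. Up to error $\epsilon$ on every slate, it has a description of size polynomial in $n$ and $1/\epsilon$, and the same is true of a coverage function. We ask whether such a description can be found with polynomially many queries, and show that it cannot. For $\epsilon\ge 2^{-n^{o(1)}}$, every learner needs $n^{(1-o(1))\log_2(1/\epsilon)-O(1)}$ queries, which is superpolynomial whenever $\epsilon\to0$. The bound is unconditional, and it holds for randomized adaptive learners that have unlimited computation, query slates of any size, and receive exact probabilities. Exact answers are the main difficulty, since they reveal the usual hard instances within $n$ queries. We overcome this by mixing the target with a small random model that conceals the low-order digits of all answers. The same construction shows that exact probabilities and sampled choices are equally powerful for these learning problems, up to a quasi-polynomial change in the number of queries.
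\end{abstract}

\section{Introduction}
\label{sec:intro}
Many decisions depend on how a population responds to a set of options. A retailer wants to know what customers would buy from an assortment, and an advertiser wants to know how many people a set of channels would reach. The standard models for these two situations are the \emph{random utility model} (RUM), which is a distribution over rankings of the items, and the \emph{coverage function}, which is given by a distribution over subsets of the items. Only a few of the $2^n$ possible slates can be tried, so one would like to choose them adaptively and then predict the response to all the others.

There are good reasons to hope that polynomially many trials suffice. Both models are approximated on every slate by a sample of $O(n/\epsilon^2)$ rankings or subsets \cite{sketching,light}. Models of polynomial support can be recovered from polynomially many exact queries \cite{ch,ckt}. A multinomial logit can be learned on all slates to constant error from $O(n\log n)$ sampled choices \cite{mnl}. On the negative side, exact reconstruction of a RUM takes exponentially many queries \cite{ckt}, and approximate reconstruction requires slates of size $\Omega(\sqrt n)$ \cite{slates}. These results leave the basic question undecided:
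\begin{quote}
\emph{Can every RUM, or every coverage function, be learned to error $\epsilon$ on all slates from $\mathrm{poly}(n,1/\epsilon)$ adaptive exact queries?}
\end{quote}

If answers are accurate only to an inverse polynomial, a negative answer for coverage functions follows from statistical-query lower bounds \cite{feldman,ghru}. Those arguments hide a parity whose effect on a large slate is exponentially small. An exact oracle reports that effect, and $n$ queries then locate the parity. Nor can we simply round the answers, because the rounded values need not come from any valid model.

\textbf{Random masks.} We obtain the effect of rounding inside the model class. The target is mixed with a \emph{mask}, a model with random weights on a restricted collection of rankings or subsets. This collection is rich enough to absorb any sufficiently small change in the answers to any $q$ slates. It is also small enough that the permitted change is only quasi-polynomially small in $q$. The mask is drawn once, before the interaction begins.

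\textbf{Query lower bound.} We answer the question negatively for both models. Error $2^{-k-2}$ requires $\binom nk^{1-o(1)}$ exact queries as $n/k\to\infty$ (Theorem~\ref{thm:lower}). In particular, no learner with polynomially many queries has error tending to zero. The bound also holds for finite mixtures of multinomial logits. It further applies to finding a near-optimal slate of $k$ items, for which it shows that exhaustive search has the optimal exponent.

\textbf{Exact answers and samples.} Every learner that uses $q$ exact queries can be converted into one that uses $(2q)^{O(\log^2 n)}$ sampled responses, with an arbitrarily small constant loss in error and confidence (Theorem~\ref{thm:simulation}). Thus any sample lower bound for either class carries over to exact queries, with a polylogarithmic loss in the exponent.

\textbf{Proofs.} Complete proofs are given in Appendix~\ref{app:proofs}.

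\section{Preliminaries}
\subsection{Coverage functions and random utility models}
Let $n\ge2$. A \emph{slate} is a nonempty subset of $[n]=\{1,\dots,n\}$. Logarithms are in base two, and $e_i$ is the $i$-th standard basis vector. Each model class has a finite set $\C$ of \emph{configurations}, and each $c\in\C$ has a \emph{response} $R_c(Q)$ to every slate $Q$.
\begin{itemize}
\item \textbf{Coverage.} A configuration is a set $T\subseteq[n]$, and $R_T(Q)=\one[T\cap Q\ne\emptyset]$.
\item \textbf{Random utility.} A configuration is a ranking $\pi$ of $[n]$, and $R_\pi(Q)=e_i$, where $i$ is the highest-ranked item of $Q$.
\end{itemize}
A \emph{model} is a probability distribution $\mu$ on $\C$, and its response function is
\[
F_\mu(Q)=\E_{c\sim\mu}[R_c(Q)].
\]
In the first case, $F_\mu$ is a weighted coverage function whose universe has total weight one. In the second, $F_\mu(Q)$ is the distribution of the item chosen from $Q$. A \emph{multinomial logit} is the RUM that chooses $i\in Q$ with probability $w_i/\sum_{j\in Q}w_j$, for fixed positive weights $w_1,\dots,w_n$.

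\textbf{Oracles.} On a slate $Q$, the \emph{exact oracle} returns $F_\mu(Q)$. This is the usual value oracle for coverage functions and the Max-Dist oracle of \cite{ckt} for RUMs. The \emph{sampling oracle} returns $R_c(Q)$ for a fresh $c\sim\mu$.

\subsection{Learning settings}
An \emph{$(\epsilon,\delta)$-learner} is a randomized adaptive algorithm that, for every model $\mu$, outputs with probability at least $1-\delta$ a function $h$ satisfying
\[
\max_Q\|h(Q)-F_\mu(Q)\|_\infty\le\epsilon .
\]
The function $h$ need not come from a model. A lower bound for this criterion also applies to total variation error for RUMs, and to approximation within a factor $1+\epsilon$ for coverage functions.

We count the worst-case number of queries and place no limit on computation. A deterministic algorithm with budget $q$ is therefore a decision tree of depth at most $q$, defined on all sequences of answers. A randomized algorithm is a distribution over such trees. The \emph{transcript} of a run is its sequence of slates and answers, and it determines the output of a deterministic algorithm.

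\section{A masking framework}
We first construct the mask and then bound what an adaptive algorithm can see through it. The construction covers both model classes.

\subsection{Random masks}
\label{sec:mask}
The parameters are a query budget $q\ge1$, an integer $A\ge2$ that sets the weight of the mask, and an integer $H\ge1$ that sets its resolution. For $U\subseteq[n]$, write
\[
m_U(Q)=\one[U\cap Q=\emptyset].
\]
\begin{itemize}
\item \textbf{Step 1.} Choose an integer $r$ with $\min\{n,4\log(2q)\}\le r\le n$, and set
\begin{equation}
\label{eq:parameters}
L=1+\lceil\log(2n/r)\rceil,\qquad B=2^{\,r\log^2(8n/r)}.
\end{equation}
Call $U\subseteq[n]$ \emph{short} if $|U|\le rL$.

\item \textbf{Step 2.} Form a collection of \emph{switches}. A switch $s$ is a pair of configurations $(c_s^+,c_s^-)$, and its effect is $\Delta_s=R_{c_s^+}-R_{c_s^-}$.

For coverage, there is one switch $([n],U)$ for each short $U$. Its effect is $m_U$.

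For RUMs, there is one switch for each short $U$ and each pair $i<j$ outside $U$. The ranking $c_s^+$ lists $U$ in increasing order, then $i$, then $j$, then the other items in increasing order. The ranking $c_s^-$ exchanges $i$ and $j$. The effect is
\begin{equation}
\label{eq:switch}
\Delta_s(Q)=m_U(Q)\,\one[i,j\in Q]\,(e_i-e_j).
\end{equation}

\item \textbf{Step 3.} Let $M$ be the number of switches. For each switch $s$, draw $g_s$ independently and uniformly from $\{0,1,\dots,H\}$.

\item \textbf{Step 4.} Define the mask $\nu_g$ as follows: pick a uniform switch $s$, and return $c_s^+$ with probability $g_s/H$ and $c_s^-$ otherwise. Thus
\begin{equation}
\label{eq:mask}
F_{\nu_g}=\frac1M\sum_sR_{c_s^-}+\frac1{MH}\sum_sg_s\Delta_s .
\end{equation}
\end{itemize}
A short set is a union of $L$ sets of size at most $r$, and $L\le\log(8n/r)$. There are therefore at most $(en/r)^{rL}\le B$ short sets. It follows that $M\le B$ for coverage and $M\le n^2B$ for RUMs.

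We will also mask tables of answers that do not come from a model. For coverage, an \emph{$H$-table} is any function from slates to $\frac1H\Z$. For RUMs, it assigns to each slate $Q$ a vector in $\frac1H\Z^n$ that is supported on $Q$ and whose entries sum to one. The masked version of an $H$-table $G$ is
\[
G^g=\Big(1-\frac1A\Big)G+\frac1AF_{\nu_g}.
\]
If $G$ is the response function of a model, then so is $G^g$.

\subsection{Indistinguishability bound}
After masking, an algorithm can distinguish two tables only by finding a slate on which they differ appreciably.

\begin{theorem}
\label{thm:mask}
Let $G,G'$ be $H$-tables, let $\tau>0$, and fix a deterministic algorithm with budget $q$. Let $\Ev$ be a set of transcripts in which every queried slate $Q$ satisfies $\|G(Q)-G'(Q)\|_1\le\tau$. Then
\[
\Pr_g\big[\text{the transcript on $G^g$ is in }\Ev\big]
\le
\Pr_g\big[\text{the transcript on $(G')^g$ is in }\Ev\big]+2qABM^2\tau .
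\]
\end{theorem}

The bound does not depend on the resolution $H$, and the tables may differ arbitrarily on slates that are not queried. For each transcript, the proof finds a small integer translation of $g$ that cancels the difference between the tables on the slates of that transcript. The translation comes from polynomials that isolate one slate from the others. These are the probabilistic polynomials for OR \cite{abfr}, in the low-error form of Bhandari et al.\ \cite{bhms}.

\section{Query complexity}
\subsection{A lower bound for exact queries}

\begin{theorem}
\label{thm:lower}
Let $1\le k\le n/2$ be an integer and let $0<\epsilon\le2^{-k-2}$. Solving any of the following problems with probability at least $2/3$ requires at least
\begin{equation}
\label{eq:lower}
\left(\frac{n}{200\,k\log^3(n/k)}\right)^{k}
\end{equation}
queries to the exact oracle.
\begin{enumerate}
\item[(a)] Learning a coverage function on $n$ items to error $\epsilon$.
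\item[(b)] Finding, for a coverage function on $n$ items, a slate of at most $k$ items whose value is at least $1-\epsilon$ times that of the best such slate.
\item[(c)] Learning a RUM on $n+1$ items to error $\epsilon$, even if it is promised to be a finite mixture of multinomial logits.
\end{enumerate}
\end{theorem}

As $n/k\to\infty$, Equation~\ref{eq:lower} is $\binom nk^{1-o(1)}$. Since $\binom nk$ queries solve problem (b) exactly, the exponent is optimal for that problem. For the learning problems, the theorem has the following consequences.
\begin{itemize}
\item For $2^{-n^{o(1)}}\le\epsilon\le1/8$, the choice $k=\lfloor\log(1/\epsilon)\rfloor-2$ gives $n^{(1-o(1))k}$ queries. At $\epsilon=1/n$, this is $n^{(1-o(1))\log n}$.
\item Every error $\epsilon(n)\to0$ requires superpolynomially many queries.
\item No learner has query complexity $\phi(\epsilon)\,n^{O(1)}$, whatever the function $\phi$.
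\item For every constant $\gamma>0$, error $2^{-\gamma n}$ requires $2^{\Omega(n)}$ queries.
\end{itemize}

\textbf{Instance construction.} For a hidden set $S$ of size $k$, let $T$ be uniform among the subsets of $[n]$ with $|T\cap S|$ odd. Such a $T$ always meets $S$, whereas $T\cap Q$ is a uniform subset of $Q$ whenever $S\not\subseteq Q$. The resulting coverage function is
\begin{equation}
\label{eq:planted}
F_S(Q)=
\begin{cases}
1,&S\subseteq Q,\\
1-2^{-|Q|},&S\not\subseteq Q.
\end{cases}
\end{equation}
Without a mask, the $n$ queries $[n]\setminus\{i\}$ reveal $S$. With a mask, the difference $2^{-|Q|}$ is concealed on large slates. The learner must then find a small slate containing $S$, and it can do little better than guess.

\subsection{From exact answers to samples}
The exact oracle can simulate the sampling oracle query for query. The next theorem is an approximate converse.

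\begin{theorem}
\label{thm:simulation}
For either model class, suppose that there is an $(\epsilon,\delta)$-learner making at most $q\ge1$ exact queries. Then, for every integer $A\ge2$, there is an $(\epsilon+2/A,\delta+2/A)$-learner making at most
\[
A^5\,(2q)^{O(\log^2n)}
\]
queries to the sampling oracle, on at most $q$ distinct slates.
\end{theorem}

The new learner draws a mask, adds it to its empirical estimates, and presents the results to the original learner as exact answers. At any fixed accuracy, up to an arbitrarily small loss, quasi-polynomial learnability is therefore the same question for the two oracles. The same holds for learnability with $2^{n^{\gamma+o(1)}}$ queries, for each fixed $\gamma\ge0$.

\section{Further discussions}
\textbf{Related work.} Chierichetti, Kumar and Tomkins \cite{ckt} study RUMs under the exact oracle. They give an exponential lower bound for exact reconstruction and an algorithm for models of small support. Chierichetti et al.\ \cite{slates} show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient for small constant error. Their lower bound concerns the size of the slates, whereas ours concerns their number. For coverage functions, Badanidiyuru et al.\ \cite{sketching} prove that polynomial-size $(1+\epsilon)$-sketches exist. Chakrabarty and Huang \cite{ch} reconstruct functions of small support, and Feldman and Kothari \cite{fk} give an efficient learner for average error under the uniform distribution. Theorem~\ref{thm:lower} shows that $(1+\epsilon)$-sketches cannot in general be constructed from $\mathrm{poly}(n,1/\epsilon)$ value queries. The lower bound of Goemans et al.\ \cite{ghim} for approximation on all sets concerns the larger class of submodular functions.

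Hidden parities are a standard source of statistical-query lower bounds \cite{bfjkmr}. Feldman \cite{feldman} proves such a bound for agnostically learning monotone conjunctions, and Gupta et al.\ \cite{ghru} deduce that polynomially many statistical queries cannot estimate all conjunctions to vanishing error. These are the closest predecessors of Theorem~\ref{thm:lower}, and they depend on the tolerance of the oracle. Our contribution is the passage to exact answers from a valid model. Hiding a small shift under wider noise is a familiar idea in cryptography and differential privacy \cite{dmns}. Here the noise must also be consistent with one model across all slates. A recent preprint on approximate inclusion--exclusion \cite{adaptiveie} also proves a lower bound against adaptive exact queries. Its oracle returns intersection counts and its task is to compare two unions, which a coverage oracle would report directly.

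\textbf{Limitations.} For each fixed $\epsilon$, our lower bound is a polynomial in $n$ whose degree grows with $\log(1/\epsilon)$. We do not determine whether some fixed $\epsilon$ already requires superpolynomially many queries, and we do not prove a matching upper bound for the learning problems. The hard models have superpolynomial support, as they must by \cite{ch,ckt}. Finally, Theorem~\ref{thm:simulation} uses the correctness of the original learner on masked models, so it need not apply to subclasses that are not closed under masking.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:mask}}
We use the following interpolation property of the switches, proved in Sec.~\ref{sec:interpolation}.

\begin{lemma}
\label{lem:interpolation}
Let $Q_1,\dots,Q_p$ be distinct slates, with $p\le q$. For coverage, let $v_1,\dots,v_p$ be integers. For RUMs, let each $v_a\in\Z^n$ be supported on $Q_a$, with entries summing to zero. There is an integer vector $u$, indexed by the switches, such that
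\[
\sum_su_s\Delta_s(Q_a)=v_a\quad\text{for every }a\in[p],
\qquad
\|u\|_\infty\le B\sum_{a=1}^p\|v_a\|_1 .
\]
\end{lemma}

Put $\theta=qABM\tau$. Call $g$ \emph{interior} if $\lfloor\theta H\rfloor\le g_s\le H-\lfloor\theta H\rfloor$ for every $s$. By a union bound,
\begin{equation}
\label{eq:interior}
\Pr[g\text{ is not interior}]\le M\cdot\frac{2\lfloor\theta H\rfloor}{H+1}\le2M\theta .
\end{equation}

Fix a transcript $t\in\Ev$ of the algorithm, and let $Q_1,\dots,Q_p$ be its distinct slates. Define
\[
v_a=(A-1)MH\big(G(Q_a)-G'(Q_a)\big).
\]
Since $G$ and $G'$ are $H$-tables, these values satisfy the hypotheses of Lemma~\ref{lem:interpolation}. Moreover, $\|v_a\|_1\le AMH\tau$. The lemma gives an integer vector $u$, depending on $t$ but not on $g$, with $\|u\|_\infty\le\lfloor\theta H\rfloor$.

If $g$ is interior, then $g+u\in\{0,\dots,H\}^M$. By Equation~\ref{eq:mask},
\[
(G')^{g+u}(Q_a)-G^g(Q_a)
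=\frac{A-1}{A}\big(G'(Q_a)-G(Q_a)\big)+\frac{v_a}{AMH}=0
\]
for every $a$. Suppose that the algorithm has transcript $t$ on $G^g$. By induction on the queries, it asks the same slates and receives the same answers on $(G')^{g+u}$. The map $g\mapsto g+u$ is injective and $g$ is uniform, so
\[
\Pr_g[g\text{ is interior and the transcript on $G^g$ is }t]
\le\Pr_g[\text{the transcript on $(G')^g$ is }t].
\]
Only finitely many transcripts have positive probability. Summing over $t\in\Ev$ and adding Equation~\ref{eq:interior} proves the theorem. \qed

\subsubsection{Proof of Lemma~\ref{lem:interpolation}}
\label{sec:interpolation}
For each $a\in[p]$, we first construct a function
\begin{equation}
\label{eq:isolator}
P_a=\sum_{U\text{ short}}b_{a,U}\,m_U,
\qquad b_{a,U}\in\Z,\qquad\sum_U|b_{a,U}|\le B,
\end{equation}
that equals one at $Q_a$ and zero at the other $p-1$ slates.

Write $x_i(Q)=\one[i\notin Q]$, so that $m_U=\prod_{i\in U}x_i$. Let $y_i(Q)=\one[i\in Q\triangle Q_a]$, which is either $x_i$ or $1-x_i$. For $V\subseteq[n]$, define
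\[
\Phi_V=\sum_{W\subseteq V,\ |W|\le r}(-1)^{|W|}\prod_{i\in W}y_i .
\]
If $z=|V\cap(Q\triangle Q_a)|$, then $\Phi_V(Q)=\sum_{j=0}^r(-1)^j\binom zj$. This is one when $z=0$ and zero when $1\le z\le r$.

For $j=0,\dots,L-1$, let $V_j$ contain each item independently with probability $2^{-j}$. In particular, $V_0=[n]$. Set
\[
P_a=\prod_{j=0}^{L-1}\Phi_{V_j}.
\]
Then $P_a(Q_a)=1$. Consider another slate $Q$ in the list, and let $D=|Q\triangle Q_a|\ge1$. If $D\le r$, the factor $\Phi_{V_0}(Q)$ vanishes.

If $D>r$, then $r<n$, and hence $r\ge4\log(2q)$. Take $j=\lceil\log(2D/r)\rceil\le L-1$. The binomial variable $z=|V_j\cap(Q\triangle Q_a)|$ has mean in $(r/4,r/2]$. Therefore
\[
\Pr[z=0]\le e^{-r/4}\le2^{-r/4},
\qquad
\Pr[z>r]\le2^{-r}\,\E[2^z]\le2^{-r}e^{r/2}\le2^{-r/4}.
\]
Thus $\Pr[P_a(Q)\ne0]\le2\cdot2^{-r/4}\le1/q$. There are at most $q-1$ other slates, so some choice of $V_0,\dots,V_{L-1}$ makes $P_a$ vanish on all of them. Fix this choice.

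As a polynomial in the $x_i$, each factor $\Phi_V$ has degree at most $r$ and integer coefficients whose absolute values sum to at most
\[
\sum_{j=0}^r\binom nj2^j\le(2en/r)^r .
\]
The sum of absolute coefficients is submultiplicative, and it does not increase when $x_i^2$ is replaced by $x_i$. Hence $P_a$ has degree at most $rL$, and its absolute coefficients sum to at most $(2en/r)^{rL}\le B$. This establishes Equation~\ref{eq:isolator}.

For coverage, take $u_U=\sum_av_ab_{a,U}$.

For RUMs, let $j_a=\max Q_a$ and consider the function
\[
Q\longmapsto\sum_{a=1}^p\ \sum_{i\in Q_a\setminus\{j_a\}}v_{a,i}\,P_a(Q)\,\one[i,j_a\in Q]\,(e_i-e_{j_a}).
\]
Its value at $Q_a$ is $v_a$, because $v_a$ is supported on $Q_a$ and sums to zero. Expand each $P_a$ using Equation~\ref{eq:isolator}. A term in which $U$ contains $i$ or $j_a$ is identically zero. Every other term is an integer multiple of the effect of a switch, by Equation~\ref{eq:switch}. The absolute values of these multiples sum to at most $B\sum_a\|v_a\|_1$. \qed

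\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\eta=2^{-k-2}\le1/8$. For a set $S\subseteq[n]$ of size $k$, an \emph{$S$-instance} is a coverage function
\[
F=(1-\eta)F_S+\eta F_\nu,
\]
where $F_S$ is given by Equation~\ref{eq:planted} and $\nu$ is any coverage model. A \emph{chain query} names a nested family of slates and returns the exact value of $F$ on each of them. We reduce from the following search problem, whose lower bound is proved in Sec.~\ref{sec:search}.

\begin{lemma}
\label{lem:search}
Suppose that an algorithm makes at most $p$ chain queries and, for every $S$ of size $k$ and every $S$-instance, outputs $S$ with probability at least $2/3$. Then $p$ is at least the quantity in Equation~\ref{eq:lower}.
\end{lemma}

Every $S$-instance satisfies
\begin{equation}
\label{eq:gap}
F(S)\ge1-\eta,
\qquad
F(Q)\le(1-\eta)(1-4\eta)+\eta\le1-\tfrac72\eta
\quad\text{if }|Q|\le k\text{ and }Q\ne S.
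\end{equation}

\textbf{Problem (a).} The gap in Equation~\ref{eq:gap} is at least $\frac52\eta>2\epsilon$. Hence $S$ is the unique maximizer, among slates of size $k$, of any function within $\epsilon$ of $F$. An exact query is a special case of a chain query, so Lemma~\ref{lem:search} applies.

\textbf{Problem (b).} A successful output has value at least $(1-\eta)^2>1-\frac72\eta$. It must therefore be $S$, and Lemma~\ref{lem:search} applies again.

\textbf{Problem (c).} Add an item $0$. For $T\subseteq[n]$, let $\pi_T$ list the items of $T$ in increasing order, then $0$, then the remaining items in increasing order. Drawing $T$ from a distribution underlying $F$ gives a RUM on $\{0,\dots,n\}$.

One chain query to $F$ simulates one exact query to this RUM. Given a slate $W$, write $W\setminus\{0\}=\{i_1<\dots<i_l\}$ and $Q_j=\{i_1,\dots,i_j\}$, with the convention $F(Q_0)=0$. With probability $F(Q_j)-F(Q_{j-1})$, item $i_j$ is the smallest item of $T\cap W$ and is chosen. With the remaining probability $1-F(Q_l)$, the set $T$ misses $W$. In that case the chosen item is $0$ if $0\in W$, and $i_1$ otherwise.

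Now mix this RUM, with weight $9/10$, with the uniform distribution on all rankings. Exact queries can still be simulated, since the added component is known. For $Q\subseteq[n]$ of size $k$, item $0$ is chosen from $Q\cup\{0\}$ with probability
\[
\frac9{10}\big(1-F(Q)\big)+\frac1{10(k+1)} .
\]
By Equation~\ref{eq:gap}, this is smaller at $S$ than at any other such $Q$ by at least $\frac94\eta>2\epsilon$. A learner with error $\epsilon$ therefore identifies $S$.

It remains to check the promise. The response functions of RUMs form a polytope $\mathcal P$, which is a linear image of the simplex of distributions on rankings. Our model has full support, so its response function lies in the relative interior of $\mathcal P$. The response function of each ranking is a limit of multinomial logits, obtained by letting the ratios of consecutive weights tend to infinity. Thus the finite mixtures of multinomial logits form a convex set whose closure is $\mathcal P$. A convex set in finite dimension contains the relative interior of its closure. Our response function is therefore exactly that of a finite mixture of multinomial logits. \qed

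\subsubsection{Proof of Lemma~\ref{lem:search}}
\label{sec:search}
There are at least two candidates for $S$, so $p\ge1$. Put
\[
\lambda=\log(n/k)\ge1,\qquad K=50k\lambda^3 .
\]
We must show that $p\ge(n/(4K))^k$. We may assume that $n>4K$ and $p\le(n/k)^k$, since otherwise there is nothing to prove.

A chain has at most $n$ slates, so the algorithm makes at most $q=\lfloor n(n/k)^k\rfloor$ ordinary exact queries. Since $\log n=\lambda+\log k\le k\lambda$, we have $\log(2q)\le3k\lambda$. Use the coverage mask with budget $q$ and
\[
r=\lceil12k\lambda\rceil,\qquad A=2^{k+2},\qquad H=2^n .
\]
This choice is allowed because $4\log(2q)\le r\le13k\lambda\le n$. As $r\ge8k$, Equation~\ref{eq:parameters} gives $M\le B\le2^{13k\lambda^3}$. With $\tau=2^{-K}$, the error term in Theorem~\ref{thm:mask} satisfies
\begin{equation}
\label{eq:maskerror}
2qABM^2\tau\le2^{\,3k\lambda+3k+39k\lambda^3-50k\lambda^3}\le\frac1{32}.
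\end{equation}

Let $F_0(Q)=1-2^{-|Q|}$. Both $F_0$ and $F_S$ are $H$-tables, and $F_S^g$ is an $S$-instance for every $g$. Fix the random choices of the algorithm. Say that a transcript \emph{exposes} $S$ if the output is $S$, or if $S$ is contained in a queried slate of size at most $K$. Let $\Ev_S$ be the set of transcripts that do not expose $S$.

Every slate $Q$ in a transcript of $\Ev_S$ satisfies $|F_S(Q)-F_0(Q)|\le\tau$. Indeed, the difference is zero unless $S\subseteq Q$, and in that case $|Q|>K$. Theorem~\ref{thm:mask} and Equation~\ref{eq:maskerror} give
\begin{equation}
\label{eq:transfer}
\Pr_g[\text{the output on $F_S^g$ is not }S]
\ge\Pr_g[\text{the transcript on $F_0^g$ is in }\Ev_S]-\frac1{32}.
\end{equation}

Now let $S$ be a uniform set of size $k$, independent of $g$. It is then independent of the transcript on $F_0^g$. Within each chain, the slates of size at most $K$ are all contained in the largest of them. A fixed set of size at most $K$ contains $S$ with probability at most $(K/n)^k$. Since $k\le K$, the same bound holds for the probability that a fixed output equals $S$. The transcript on $F_0^g$ therefore exposes $S$ with probability at most $(p+1)(K/n)^k$.

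Averaging Equation~\ref{eq:transfer} over $S$ and the random choices of the algorithm yields
\[
\frac13\ge1-(p+1)\Big(\frac Kn\Big)^k-\frac1{32}.
\]
Consequently,
\[
p\ge\frac{p+1}2\ge\frac14\Big(\frac nK\Big)^k\ge\Big(\frac n{4K}\Big)^k .
\]
This is Equation~\ref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:simulation}}
Use the mask with budget $q$, the given $A$, and $r=\min\{n,\lceil4\log(2q)\rceil\}$. The values $B$ and $M$ do not depend on $H$, and both are at most $(2q)^{O(\log^2n)}$. Set
\[
\tau=\frac1{2qA^2BM^2},\qquad N=\left\lceil\frac{4nqA}{\tau^2}\right\rceil,
\]
and let $H$ be a multiple of $N$ with $H\ge2|\C|/\tau$.

The new learner draws $g$ and runs the original learner. When a slate $Q$ is first requested, it takes $N$ samples on $Q$ and computes their mean $\widehat G(Q)$. It answers this request, and all later requests for $Q$, with $\widehat G^g(Q)$. Finally, it returns the output of the original learner. It uses at most $qN\le A^5(2q)^{O(\log^2n)}$ samples.

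For the analysis, draw the samples for all slates in advance, independently of $g$ and of the learner's random choices. Then $\widehat G$ is an $H$-table. Let $\mu$ be the target model. Round each of its weights up or down to a multiple of $1/H$, keeping their sum equal to one, and call the result $\mu'$. Each response has $\ell_1$-norm at most one, so $F_{\mu'}$ is an $H$-table satisfying
\begin{equation}
\label{eq:rounding}
\|F_{\mu'}(Q)-F_\mu(Q)\|_1\le|\C|/H\le\tau/2
\quad\text{for every }Q.
\end{equation}

When $Q$ is first requested, its samples are independent of the preceding interaction. Conditional on that interaction,
\[
\E\|\widehat G(Q)-F_\mu(Q)\|_1^2
\le n\,\E\|\widehat G(Q)-F_\mu(Q)\|_2^2\le\frac nN .
\]
By Markov's inequality, the $\ell_1$-error exceeds $\tau/2$ with probability at most $1/(qA)$. A union bound and Equation~\ref{eq:rounding} show that, except with probability $1/A$, every requested slate satisfies
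\begin{equation}
\label{eq:accurate}
\|\widehat G(Q)-F_{\mu'}(Q)\|_1\le\tau .
\end{equation}

Fix $\widehat G$ and the random choices of the original learner. Let $\Ev$ consist of the transcripts whose slates all satisfy Equation~\ref{eq:accurate} and whose output has error greater than $\epsilon+1/A$ relative to $F_{\mu'}$. Theorem~\ref{thm:mask} gives
\[
\Pr_g[\text{the transcript on $\widehat G^g$ is in }\Ev]
\le\Pr_g[\text{the transcript on $F_{\mu'}^g$ is in }\Ev]+\frac1A .
\]
For every $g$, the function $F_{\mu'}^g$ comes from a model and differs from $F_{\mu'}$ by at most $1/A$ in each entry. The event on the right therefore implies that the original learner has error greater than $\epsilon$ on this model. After averaging over $\widehat G$ and the learner's random choices, its probability is at most $\delta$.

Hence, except with probability $\delta+2/A$, the new learner has error at most $\epsilon+1/A$ relative to $F_{\mu'}$. By Equation~\ref{eq:rounding}, its error relative to $F_\mu$ is then at most $\epsilon+2/A$. \qed

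\end{document}
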